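# Moment bounds for condition numbers and singular values of high-dimensional random matrices: Necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar, Khare and Srivastava proved that the condition number $\kappa$ of an $n\times p$ Gaussian matrix has bounded moments when $p/n\to\gamma\ne1$, and asked whether this extends to other entry distributions. We determine all i.i.d. laws for which it does. For $\gamma\in(0,\infty)\setminus\{1\}$, the $r$th moment stays bounded if and only if the entries are centered, have a finite $r$th moment and a weak fourth moment, and have a Hölder continuous distribution function. Under these conditions we find the order of the moment at every aspect ratio. For large $n\ge p\ge2$ and $d=n-p+1$, it is $(n/d)^r$ if $r<d$ and infinite otherwise.

The main step is the bound $\mathbb P(s_{\min}\le\varepsilon d/\sqrt n)\le(C\varepsilon)^{\min(d,an)}$. It holds for all $\varepsilon>0$ when the entries are centered, have unit variance, and have a distribution function that is Hölder of order $\alpha>a$. It has no additive exponential term and does not require a density. The Cantor law shows that $a$ cannot exceed $\alpha$.

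## 1. Introduction

Let $X\in\mathbb R^{n\times p}$ be a random design with Gram matrix $S=n^{-1}X^\top X$. The mean error of $S^{-1}$ as an estimator, and the mean cost of solving a linear system in $S$, depend on moments of the condition number $\kappa(X)$ and of the inverse of the smallest singular value $s_{\min}(X)$. Bounds that hold with high probability do not control such moments. One needs the lower tail of $s_{\min}(X)$ at arbitrarily small scales.

For Gaussian matrices this tail has been understood since the work of Edelman [5] and Chen and Dongarra [3]. Sarkar, Khare and Srivastava [15] show that each fixed moment of $\kappa(X)$ stays bounded when $p/n\to\gamma\neq1$ and diverges when $\gamma=1$. They also construct a continuous sub-Gaussian law for which all these moments are infinite. They ask whether the bounds extend to sub-Gaussian laws whose density is bounded near the origin [15, Section 4.1].

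For centered sub-Gaussian entries of unit variance and $n\ge p$, Rudelson and Vershynin [13] proved
$$\mathbb P\big(s_{\min}(X)\le\varepsilon(\sqrt n-\sqrt{p-1})\big)\le(C\varepsilon)^{n-p+1}+e^{-cn}.\tag{1}$$
Extensions to heavier tails [4, 8] keep the additive term, which prevents integration.

That term has been removed in some cases. Tikhomirov [21] treats square matrices under bounded density assumptions. For rectangular matrices with bounded entry densities, the negative second moment identity gives a small-ball bound, at the cost of a dimension-dependent factor in the scale; see [24, Lemma 3.2]. The closest work is that of Mourtada [9]. He shows that a polynomial small-ball condition on the rows is necessary for negative moment bounds, and that it is sufficient when $n\ge Cp$. He also verifies it for independent coordinates under conditions weaker than a bounded density.

Theorem 1 below replaces Gaussianity in the main theorem of [15] by a necessary and sufficient condition. It also gives two-sided bounds for all shapes, including $p/n\to1$, over the exact range of $r$. Theorem 2 removes the additive term from (1) for every centered law with unit variance and Hölder continuous distribution function. For nearly square matrices the Gaussian exponent $n-p+1$ survives even if the entries are singular. The reason is a sum-product phenomenon. It enters through the Fourier decay theorem of Orponen, de Saxcé and Shmerkin [10], which sharpens a theorem of Bourgain [2].

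Section 2 contains the main results and their proofs. Section 3 gives two applications. Section 4 discusses sharpness and answers the question of [15]. The proof of a density estimate, which is where the sum-product input is used, is in Appendix A.

### 1.1. Notation and definitions

The entries $x_{ij}$ of $X$, and the variables $\xi',\xi_1,\xi_2,\dots$, are independent copies of a real random variable $\xi$. We write $s_{\min}$ for the $\min(n,p)$th singular value and $\kappa=s_{\max}/s_{\min}$, with $\kappa=\infty$ if $s_{\min}=0$. Put
$$d=|n-p|+1.$$
The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. For a subset of $\mathbb R$, $|\cdot|$ is Lebesgue measure. The uniform probability measure on a unit sphere is $\sigma$, the volume of the unit ball of $\mathbb R^m$ is $\omega_m$, and $P_H$ is the orthogonal projection onto $H$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $p$.

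Let $Q(Y,t)=\sup_y\mathbb P(|Y-y|\le t)$. We call $\xi$ *Hölder of order* $\alpha\in(0,1]$ if, for some $K$,
$$Q(\xi,t)\le Kt^\alpha\qquad\text{for all }t>0.\tag{H}$$
Such a law has no atoms, so every minor of $X$ is almost surely nonzero. Let $\varphi$ be the characteristic function of $\xi$, and let $\Phi=|\varphi|^2$.

For a random vector $Y$ in a Euclidean space, $M(Y)$ is the essential supremum of its density, or $\infty$ if it has none. For $u\in\mathbb R^p$ we abbreviate $M(u)=M(\sum_ju_j\xi_j)$. Bobkov and Chistyakov [1] proved that independent random vectors $Y_j$ in $\mathbb R^m$ satisfy
$$M\Big(\sum_jY_j\Big)^{-2/m}\ge\frac1e\sum_jM(Y_j)^{-2/m}.\tag{2}$$

## 2. Main results

**Theorem 1 (Moments of the condition number).** *Let $\xi$ be any real random variable and fix $r>0$. The following are equivalent.*

*(a) $\limsup_n\mathbb E\,\kappa(X)^r<\infty$ for some sequence $p=p(n)$ with $p/n\to\gamma\in(0,\infty)$.*

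*(b) $\xi$ is Hölder of some order, $\mathbb E|\xi|^r<\infty$, $\sup_{t>0}t^4\,\mathbb P(|\xi|>t)<\infty$, and $\mathbb E\xi=0$.*

*(c) There are $c,C,n_0>0$ such that, whenever $\max(n,p)\ge n_0$ and $d>r$,*
$$c\Big(\frac{\max(n,p)}d\Big)^r\le\mathbb E\,\kappa(X)^r\le C\Big(\frac{\max(n,p)}d\Big)^r.$$

*If $d\le r$ and $\min(n,p)\ge2$, then $\mathbb E\,\kappa(X)^r=\infty$ for every law. If (b) holds, $t^4\mathbb P(|\xi|>t)\to0$, and $p/n\to\gamma\in(0,\infty)\setminus\{1\}$, then*
$$\mathbb E\,\kappa(X)^r\longrightarrow\Big(\frac{1+\sqrt\gamma}{|1-\sqrt\gamma|}\Big)^r.\tag{3}$$

**Remark 1.** If the spectrum of $\Sigma$ lies in $[c_m,c_M]\subset(0,\infty)$, then $\kappa(X\Sigma^{1/2})$ and $\kappa(X)$ differ by a factor of at most $\sqrt{c_M/c_m}$. So everything except (3) also holds for the correlated designs of [15]. The Gaussian bound in [15] is stated for all $n$; by Theorem 1 it must be restricted to sizes with $d>r$.

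The difficult implication is (b)⇒(c). It rests on the next theorem.

**Theorem 2 (Lower tail of the smallest singular value).** *Suppose that $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and (H) holds. Let $0<a<\alpha$. There are $C$ and $n_0$, depending only on $a,\alpha,K$, such that for all $n\ge\max(p,n_0)$ and all $\varepsilon>0$,*
$$\mathbb P\Big(s_{\min}(X)\le\frac{\varepsilon d}{\sqrt n}\Big)\le(C\varepsilon)^{\min(d,\,an)}.$$

The scale $d/\sqrt n$ is within a factor $2$ of the scale in (1).

Condition (b) leaves no spare moments with which to separate $s_{\max}$ from $s_{\min}^{-1}$ by Hölder's inequality. We therefore treat large entries one at a time, using the following lemma. Theorem 2 and the lemma are proved after Theorem 1.

**Lemma 1.** *Under the assumptions of Theorem 2, fix $s>0$. For large $n\ge p$ with $d>s$, uniformly in $y\in\mathbb R$,*
$$\mathbb E\big[s_{\min}(X)^{-s}\mid x_{11}=y\big]\le C(\sqrt n/d)^s.$$

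### 2.1. Proof of Theorem 1

By transposition we take $n\ge p$ throughout. Then $s_{\min}$ is at most the norm of any column $X_j$. The implication (c)⇒(a) is immediate.

*Proof that (a) implies (b).* There are sizes $(n_k,p_k)$ with $n_k\to\infty$, $n_{k+1}\le2n_k$ and $cn_k\le p_k\le n_k$, along which $\mathbb E\kappa^r$ is bounded. In particular $\mathbb P(|\xi|\ge b)>0$ for some $b>0$.

Fix one such size with $p\ge3$. With probability at least $Q(\xi,t)^{2n}\,\mathbb P(|\xi|\ge b)$, all entries of the first two columns are within $t$ of a common point and $|x_{13}|\ge b$. On this event $\kappa\ge b/(2t\sqrt n)$. Markov's inequality gives (H) with $\alpha=\min(1,r/(2n))$. Also $\kappa\ge|x_{11}|/|X_2|$, so $\mathbb E|\xi|^r<\infty$ by independence.

Put $V(t)=\mathbb E\min(\xi^2,t^2)$ and $G(t)=V(t)/t^2$. Then $G>0$ and $G(t)\to0$. For each large $t$, choose $k$ with $1/8\le n_kG(t)\le1/4$. At that size, $\mathbb P(|X_1|\ge t)\le1/4$.

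Choose $L\ge1$, independent of $k$, with $\mathbb P(\kappa>L)\le1/4$. Since $\max|x_{ij}|\le\kappa|X_1|$, we have $\mathbb P(\max|x_{ij}|\le Lt)\ge1/2$. Hence
$$\mathbb P(|\xi|>Lt)\le\frac{\log2}{n_kp_k}\le CG(t)^2\le CL^4G(Lt)^2.$$
Thus $\mathbb P(|\xi|>t)\le CG(t)^2$ for large $t$. It follows that
$$V'(t)=2t\,\mathbb P(|\xi|>t)\le CV(t)^2t^{-3}$$
for almost every large $t$. If $V$ were unbounded, integrating $V'/V^2$ from $t$ to $\infty$ would give $1/V(t)\le Ct^{-2}$, contradicting $G(t)\to0$. So $V$ is bounded and $\mathbb P(|\xi|>t)\le Ct^{-4}$.

Finally, $s_{\max}\ge|\sum_{i,j}x_{ij}|/\sqrt{np}$ and $s_{\min}\le|X_1|$. If $\mathbb E\xi\ne0$, the law of large numbers gives $\kappa\ge c\sqrt{p_k}$ with probability tending to one. This contradicts (a).

*The upper bound in (c).* Assume (b) and normalize $\mathbb E\xi^2=1$. Write $X=X^\le+X^>$, where $X^>$ retains the entries of modulus greater than $\sqrt n$. We first show that for each fixed $h>0$,
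$$\mathbb E\|X^\le\|^h\le C_hn^{h/2}.\tag{4}$$

It suffices to consider $p=n$. The variable $\chi=\xi^2\mathbf 1\{|\xi|\le\sqrt n\}$ satisfies $\mathbb E\chi\le1$, $\mathbb E\chi^2\le C\log n$ and $\mathbb E\chi^4\le Cn^2$. So the squared norm of a row or column of $X^\le$ has mean at most $n$ and fourth central moment at most $Cn^3$. The largest of these $2n$ norms therefore has mean at most $C\sqrt n$. Also $\|\mathbb EX^\le\|\le\sqrt n$.

Seginer's theorem [16] bounds the expected norm of a matrix with centered i.i.d. entries by a constant times its expected largest row or column norm. Hence $\mathbb E\|X^\le\|\le C\sqrt n$. Talagrand's inequality for convex Lipschitz functions of independent bounded variables [18] shows that $\|X^\le\|/\sqrt n$ has uniformly sub-Gaussian deviations. This proves (4).

Choose $s\in(r,\lfloor r\rfloor+1)$, so that $d>r$ implies $d>s$. Lemma 1, (4) and Hölder's inequality give
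$$\mathbb E\big(\|X^\le\|/s_{\min}(X)\big)^{r'}\le C(n/d)^{r'}\qquad\text{for each fixed }r'\in(0,s).\tag{5}$$

Let $N$ count the nonzero entries of $X^>$. Given $x_{11}$, it is at most $1$ plus a binomial variable of bounded mean, so each of its conditional moments is bounded. Moreover,
$$\|X^>\|^r\le N^r\sum_{i,j}|x_{ij}|^r\mathbf 1\{|x_{ij}|>\sqrt n\}.$$
By symmetry, the conditional Hölder inequality and Lemma 1,
$$\mathbb E\big(\|X^>\|/s_{\min}(X)\big)^r\le C\tau_n(n/d)^r,\qquad\tau_n=n^{2-r/2}\,\mathbb E\big[|\xi|^r\mathbf 1\{|\xi|>\sqrt n\}\big].\tag{6}$$
The sequence $\tau_n$ is bounded. For $r<4$ this follows from the tail assumption, and for $r\ge4$ from $\mathbb E|\xi|^r<\infty$. Now (5) and (6) give the upper bound.

*The lower bound in (c).* We use an inverse-matrix argument; see [11] for related estimates. Since $\kappa\ge1$, we may assume $p\ge n/2$. Let $s_1\ge\dots\ge s_p$ be the singular values. Let $D_j$ be the distance from $X_j$ to the span of the other columns, so that $\mathbb ED_j^2=d$. By the negative second moment identity and Markov's inequality, with probability at least $3/4$,
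$$\sum_js_j^{-2}=\sum_jD_j^{-2}\ge\frac{p^2}{\sum_jD_j^2}\ge\frac n{8d}.$$

Delete $k\ge2$ columns and apply interlacing and Theorem 2. This gives $\mathbb Es_{p-k}^{-2}\le Cn/(d+k)^2$. For a large fixed integer $L$, we deduce that $\sum_{k\ge Ld}s_{p-k}^{-2}\le n/(16d)$ with probability at least $3/4$. So $Ld\,s_{\min}^{-2}\ge n/(16d)$ with probability at least $1/2$. Since $s_{\max}\ge|X_1|\ge\sqrt n/2$ with probability tending to one, $\mathbb P(\kappa\ge cn/d)\ge1/4$.

*The limit (3).* For centered entries of unit variance and $p/n\to\gamma\in(0,1)$, one has $s_{\min}/\sqrt n\to1-\sqrt\gamma$ in probability [20]. If also $t^4\mathbb P(|\xi|>t)\to0$, then $s_{\max}/\sqrt n\to1+\sqrt\gamma$ in probability [17]. In this case $\tau_n\to0$. So (6), together with (5) for some $r'>r$, makes $\kappa^r$ uniformly integrable for large $n$.

*The case $r\ge d$.* For square matrices see [6]. The claim is trivial if $\xi=0$ almost surely. Otherwise fix $n\ge p\ge2$, and condition all entries to have modulus in $[1/R,R]$, with $R$ chosen so that this has positive probability. The entries remain i.i.d.

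Condition also on the first $p-2$ rows. Take a plane orthogonal to them and divide it into $k$ congruent sectors. The projections of the other $d+1$ rows onto this plane are i.i.d. By Jensen's inequality they lie in a common sector with probability at least $k^{-d}$. Testing $X$ on a unit vector of the plane normal to an edge of that sector gives $s_{\min}=O(1/k)$, while $s_{\max}\ge1/R$. Thus $\mathbb P(\kappa\ge bk)\ge bk^{-d}$ for some $b>0$ independent of $k$, and $\mathbb E\kappa^d=\infty$. ∎

### 2.2. Proof of Theorem 2

In the rest of Section 2 and in Appendix A, we assume $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and (H). Decreasing $\alpha$ slightly if necessary, we take $\alpha<1$.

The central estimate says that the density of $\sum_ju_j\xi_j$ is bounded for almost every direction $u$, with moments in $u$ of order greater than the dimension.

**Proposition 1.** *For $0<q<1/(1-\alpha)$ there are $C,p_0$, depending only on $q,\alpha,K$, such that*
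$$\int_{S^{p-1}}M(u)^{qp}\,d\sigma(u)\le C^p\qquad\text{for all }p\ge p_0.$$

This is proved in Appendix A. A volume argument then settles the case where $d$ is comparable to $n$. For smaller $d$ we follow the division into compressible and incompressible vectors, and the reduction to $d$ columns, of Rudelson and Vershynin [13]. Proposition 1 lets us carry out both steps with no exceptional event.

We begin with three elementary facts. Part (i) also follows from [14].

**Lemma 2.**

*(i) $Q(\sum_ju_j\xi_j,t)\le C(t/|u|)^\alpha$ for $u\ne0$.*

*(ii) If $\mathbb P(|Y|\le kt)\le kb$ for all integers $k\ge1$, then $\mathbb E\min(1,t^2/Y^2)\le Cb$. One may always take $b=Q(Y,t)$.*

*(iii) Let $Y',Y''$ be independent vectors with densities at most $b$. Suppose their components along a unit vector $e$ have second moments at most $\rho^2$. Then the density of $Y'+Y''$ at $x$ is at most $8b\min(1,\rho^2/\langle x,e\rangle^2)$.*

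*Proof.* (i) Let $|u|=1$, and let $U_j$ be independent and uniform on $[-1,1]$. Then $M(\xi_j+tU_j)\le Kt^{\alpha-1}$. By (2), $M(\sum_ju_j(\xi_j+tU_j))\le Ct^{\alpha-1}$. The claim follows because $\mathbb P(|\sum_ju_jU_j|\le1)\ge2/3$.

(ii) Sum over dyadic ranges of $|Y|/t$.

(iii) In the convolution integral, one of the two arguments has a component along $e$ of modulus at least $|\langle x,e\rangle|/2$. Bound the other density by $b$ and use Chebyshev's inequality. ∎

Set $q=1/(1-a)$. For a unit vector $u$, let $u^{(j)}$ be $u$ with coordinate $j$ deleted. Define
$$M_*(u)=1+\max_jM\big(u^{(j)}/|u^{(j)}|\big),\qquad b_u(t)=\min\{tM_*(u),\,t^\alpha\},$$
with $M_*(u)=\infty$ if some $u^{(j)}$ vanishes or $p=1$. Apply Proposition 1 in dimension $p-1$ with a slightly larger $q$, and then Hölder's inequality. After enlarging $p_0$, for $p\ge p_0$ and Borel $E\subset S^{p-1}$ we obtain
$$\int M_*^{qp}\,d\sigma\le C^p,\qquad\int_EM_*^{\sqrt q\,p}\,d\sigma\le C^p\sigma(E)^{1-1/\sqrt q}.\tag{7}$$

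The next two lemmas replace a net argument. Averaging over spherical caps is used in [9]. Normalizing by weights to handle heavy tails is in the spirit of [8, 12].

**Lemma 3.** *Let $Z=(\xi_1,\dots,\xi_p)$ and $W=\max(1,|Z|/\sqrt p)$. For unit $u$ and $t>0$,*
$$\mathbb E\big[W^2\mathbf 1\{|\langle Z,u\rangle|\le t\}\big]\le Cb_u(t),\qquad\mathbb P(|\langle Z,u\rangle|\le tW)\le Cb_u(t).$$

*Proof.* Since $\mathbb EW^2\le2$, we may take $t\le1$ in the first bound. The set $J=\{j:u_j^2\le1/2\}$ omits at most one index $i$. On the event $|\langle Z,u\rangle|\le t$, that index satisfies $\xi_i^2\le4+4\sum_{j\in J}\xi_j^2$. So on this event
$$W^2\le5+\frac5p\sum_{j\in J}\xi_j^2.$$
For $j\in J$ we have $|u^{(j)}|^2\ge1/2$. Given $\xi_j$, the event therefore has probability at most $Cb_u(t)$, by the definition of $M_*$ and Lemma 2(i). This proves the first bound. (If $J$ is empty, then $p=1$ and (H) applies directly.)

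Splitting according to $2^k\le W<2^{k+1}$ bounds the second quantity by $C\sum_{k\ge0}4^{-k}b_u(2^{k+1}t)\le Cb_u(t)$. ∎

**Lemma 4.** *Let $n\ge p-1$ and $0<\delta\le1$. Let $\mathcal C\subset S^{p-1}$ be closed, with $\delta$-neighborhood $\mathcal C_\delta$ in the sphere. Then*
$$\mathbb P\Big(\min_{v\in\mathcal C}|Xv|\le\delta\sqrt n\Big)\le C^n\delta^{1-p}\int_{\mathcal C_\delta}b_u(\delta)^n\,d\sigma(u).$$

*Proof.* Divide each row of $X$ by its weight $W$, and call the result $\bar X$. Its squared Frobenius norm is at most $np$, and $|\bar Xv|\le|Xv|$.

Suppose $|Xv|\le\delta\sqrt n$ with $v\in\mathcal C$. Take $u$ uniform in the cap $|u-v|\le\delta$, whose measure is at least $c^p\delta^{p-1}$. The component $z$ of $u$ orthogonal to $v$ is rotation invariant in $v^\perp$ and satisfies $|z|\le\delta$. Hence the mean of $|\bar Xz|^2$ is at most $2\delta^2n$, and $|\bar Xu|\le3\delta\sqrt n$ on at least half of the cap.

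On the other hand, for fixed $u$, Lemmas 2(ii) and 3 give
$$\mathbb P(|\bar Xu|\le3\delta\sqrt n)\le e^{9n}\Big(\mathbb E\,e^{-\langle Z,u\rangle^2/(\delta W)^2}\Big)^n\le(Cb_u(\delta))^n.$$
Integrate over $\mathcal C_\delta$ and apply Markov's inequality. ∎

Let $Y\in\mathbb R^n$ be distributed as a column of $X$. Write $Y=Y'+Y''$, where $Y'$ retains the first $\lfloor n/2\rfloor$ coordinates. For a fixed subspace $H$, put
$$M_H=\max\{M(P_HY'),\,M(P_HY'')\},$$
with densities taken in $H$.

We also need a standard consequence of the formula for spherical marginals. If $u$ is uniform on $S^{n-1}$ and $I$ is a set of $k\le n-2$ coordinates, then
$$u_I\text{ has density at most }(n/2\pi)^{k/2}\text{ on the unit ball of }\mathbb R^k.\tag{8}$$

**Lemma 5.** *There is $c>0$ with the following property. If $1\le m\le cn$ and $H\subset\mathbb R^n$ is the orthogonal complement of $n-m$ independent copies of $Y$, then $\mathbb EM_H\le C^m$.*

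*Proof.* Taking $c$ small ensures that $n$ is large. Write $H=\ker A$, where the rows of $A$ are the given copies. Given $H$, let $U$ be uniform on its unit sphere.

We first bound the law of $U$ by a Kac–Rice computation. For open $E\subset S^{n-1}$, let $O=\{x:0<|x|<1,\ x/|x|\in E\}$. The set $\{y\in H^\perp:\|Ay\|_\infty\le\delta\}$ has volume $(2\delta)^{n-m}\det(AA^\top)^{-1/2}$ and shrinks to the origin as $\delta\to0$. By Fatou's lemma,
$$\operatorname{vol}_m(H\cap O)\le\liminf_{\delta\to0}\frac{\det(AA^\top)^{1/2}}{(2\delta)^{n-m}}\int_O\mathbf 1\{\|Ax\|_\infty\le\delta\}\,dx.$$
Hadamard's inequality gives $\det(AA^\top)^{1/2}\le\prod_i\sqrt n\,W_i$, where $W_i$ is the weight of row $i$. Take expectations, and use Fatou's lemma, Lemma 3 and polar coordinates:
$$\omega_m\,\mathbb P(U\in E)\le(C\sqrt n)^{n-m}\,\frac{n\omega_n}m\int_EM_*^{n-m}\,d\sigma.$$
Since $\omega_n\le(C/n)^{n/2}$ and $\omega_m\ge n^{-m/2}$, (7) yields
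$$\mathbb P(U\in E)\le C^n\sigma(E)^{1-1/\sqrt q}.\tag{9}$$

Let $I$ be either half of the coordinates, and put $\varphi_I(x)=\prod_{i\in I}\varphi(x_i)$. For $\rho\ge1$, consider the open set
$$E_\rho=\{u\in S^{n-1}:|\varphi_I(\rho\sqrt m\,u)|>\rho^{-2m}\}.$$
Let $k=\lfloor\alpha n/(24m)\rfloor\ge1$. The function $\Phi^k$ is the characteristic function of a sum $S_k$ of $k$ copies of $\xi-\xi'$. For a standard normal $g$, Lemma 2(i) and (ii) give
$$\mathbb E\,\Phi(tg)^k=\mathbb E\,e^{-t^2S_k^2/2}\le C(t\sqrt k)^{-\alpha}.$$
By (8), the density of $u_I$ is at most $e^{n/2}$ times that of a vector with independent $N(0,1/n)$ coordinates. Take $t=\rho\sqrt{m/n}$, so that $t\sqrt k\ge\rho\sqrt{\alpha/48}$. Since $I$ has at least $n/3$ elements, Markov's inequality gives
$$\sigma(E_\rho)\le\rho^{4mk}\,C^n\rho^{-\alpha n/3}\le C^n\rho^{-\alpha n/6}.$$

By (9), $\mathbb P(U\in E_\rho)\le(C\rho^{-c'})^n$ for some $c'>0$. This is at most $\rho^{-2m}$ when $m\le c'n/4$ and $\rho$ exceeds a constant $\rho_0\ge1$. Therefore
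$$\mathbb E\int_H|\varphi_I|=m\omega_mm^{m/2}\int_0^\infty\rho^{m-1}\,\mathbb E|\varphi_I(\rho\sqrt m\,U)|\,d\rho\le\omega_mm^{m/2}(\rho_0^m+2)\le C^m.$$
Fourier inversion in $H$ completes the proof. ∎

**Lemma 6.** *Let $H\subset\mathbb R^n$ be a fixed subspace of dimension $m=2d-1$. Let $B$ have columns $P_HY_1,\dots,P_HY_d$, where the $Y_j$ are independent copies of $Y$. Then for $0<\delta\le1$,*
$$\mathbb P(s_{\min}(B)\le\delta\sqrt m)\le(C\delta)^dM_H.$$

*Proof.* Put $w_j=1+2(|P_HY_j'|^2+|P_HY_j''|^2)/m$, so that $\mathbb Ew_j=3$. Let $\Gamma=I_d+B^\top B/(\delta^2m)$. On the event in question, $\Gamma$ has an eigenvalue at most $2$. By Hadamard's inequality,
$$\det\Gamma\le2\delta^{2-2d}\det(I_d+B^\top B/m)\le2\delta^{2-2d}\prod_jw_j.$$
A Gaussian vector with covariance $\Gamma^{-1}$ has variance at least $1/2$ in some direction. So its norm is at least $\sqrt d$ with probability at least $c^d$. Hence, on the event,
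$$\prod_jw_j\int_{|z|\ge\sqrt d}e^{-|z|^2/2}\,e^{-|Bz|^2/(2\delta^2m)}\,dz\ge c^d\delta^{d-1}.\tag{10}$$

Tilt the probability measure by $\prod_j(w_j/3)$. The columns of $B$ remain independent. Each has density at most $M_H$, because every term of $w_j$ is independent of at least one of $Y_j'$ and $Y_j''$. By (2), the tilted density of $Bz$ is at most $e^{m/2}|z|^{-m}M_H$.

For $|z|\ge\sqrt d$, the tilted mean of $e^{-|Bz|^2/(2\delta^2m)}$ is therefore at most $(C\delta)^mM_H$. So the left side of (10) has mean at most $C^d\delta^{2d-1}M_H$ under the original measure. Apply Markov's inequality. ∎

*Proof of Theorem 2.* Fix $c_1>0$ so small that $d\le c_1n$ implies $d\le p/4$ and $n\le\sqrt q\,p$, and permits $m=2d-1$ in Lemma 5. We may assume that $\varepsilon$ is smaller than any given constant.

*Case $d>c_1n$.* Put $m=\min(n,qp)$ if $p\ge p_0$, and $m=0$ otherwise. Then $b_u(\varepsilon)^n\le M_*(u)^m\varepsilon^{m+\alpha(n-m)}$. Lemma 4 and (7) give
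$$\mathbb P(s_{\min}\le\varepsilon\sqrt n)\le C^n\varepsilon^{\,1-p+m+\alpha(n-m)}.$$
If $m=n$, the exponent is $d$. If $m=qp$, then $m-p=am$, so the exponent is at least $an$. If $m=0$, it is at least $\alpha n-p_0\ge an$ for large $n$. Since $\min(d,an)\ge cn$, the factor $C^n$ can be absorbed. This proves the claim, as $d/\sqrt n\le\sqrt n$.

*Case $d\le c_1n$.* Let $\mathcal C$ be the set of unit vectors having at least $p/2$ coordinates of modulus at most $\rho/\sqrt p$. If $\delta\le\rho$, every $u\in\mathcal C_\delta$ satisfies $|u_I|\le2\rho$ for some set $I$ of $\lceil p/2\rceil$ coordinates. By (8) and a union bound, $\sigma(\mathcal C_\delta)\le(C\rho)^{p/2}$. For a small constant $\rho$, Lemma 4 and (7) now give
$$\mathbb P\Big(\min_{v\in\mathcal C}|Xv|\le\delta\sqrt n\Big)\le e^{-n}\delta^{\,n-p+1},\qquad0<\delta\le\rho.\tag{11}$$
This derivation is also valid when $n=p-1$.

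Suppose next that $|Xv|\le\varepsilon d/\sqrt n$ for some unit $v\notin\mathcal C$. More than $p/2$ coordinates of $v$ exceed $\rho/\sqrt p$ in modulus. So at least a fraction $4^{-d}$ of the $d$-element sets $J$ satisfy $|v_J|\ge\rho\sqrt{d/p}$.

Let $H_J$ be the orthogonal complement of the columns outside $J$. It has dimension $2d-1$ and is independent of the submatrix $X_J$. For each of these sets,
$$s_{\min}(P_{H_J}X_J)\le|Xv|/|v_J|\le(\varepsilon/\rho)\sqrt d.$$
By Markov's inequality and Lemmas 5 and 6, such a $v$ exists with probability at most $(C\varepsilon)^d$. Combine this with (11) for $\delta=\varepsilon$. ∎

### 2.3. Proof of Lemma 1

If $d-1>s$, delete the first row, which cannot increase $s_{\min}$, and integrate the bound of Theorem 2. It remains to treat the fixed value $d=\lfloor s\rfloor+1$. Let $\mathbb P_y$ denote probability given $x_{11}=y$. We claim that the distances $D_j$ of Section 2.1 satisfy
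$$\mathbb P_y(D_j\le t)\le Ct^d.\tag{12}$$

For $j=1$, condition on the first half of column $1$ and use Lemma 5.

For $j\ne1$, let $H$ be the orthogonal complement of all columns other than $1$ and $j$. It has dimension $d+1$ and does not involve $y$. Choose a unit $e\in H$ with $P_HX_1\in\mathbb Re$. Then $D_j\ge|P_{H\cap e^\perp}X_j|$. Condition on all columns except $X_j$. Lemma 2(iii), integrated along $e$, bounds the density of this projection by $CM_H$. Lemma 5 now gives (12).

Let $\varepsilon\le1$, and suppose $|Xv|\le\varepsilon/\sqrt n$ for a unit vector $v$. Since $D_j\le|Xv|/|v_j|$, some $D_j$ is at most $\varepsilon$. By (12) this has probability at most $Cn\varepsilon^d$.

If $v\notin\mathcal C$, more than $p/2$ of the $D_j$ are at most $\varepsilon/\rho$. By (12) and Markov's inequality, this has probability at most $C\varepsilon^d$. The alternative $v\in\mathcal C$ has probability at most $e^{1-n}$, by (11) for the matrix without its first row. Consequently, for any fixed $s'\in(s,d)$,
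$$\mathbb P_y(s_{\min}\le\varepsilon/\sqrt n)\le C\varepsilon^d+\min\{e^{1-n},\,Cn\varepsilon^d\}\le C\varepsilon^{s'}.$$
Integration proves the lemma. ∎

## 3. Applications to Gram matrices

Let $\tilde X=X\Sigma^{1/2}$ with $\Sigma$ as in Remark 1, and let $\tilde S=n^{-1}\tilde X^\top\tilde X$.

### 3.1. Estimating an inverse covariance matrix

Let $n\ge p$ be large. Under the assumptions of Theorem 2, the inequality $\|\tilde S^{-1}\|\le n/(c_ms_{\min}(X)^2)$ gives
$$\big(\mathbb E\|\tilde S^{-1}\|^r\big)^{1/r}\le C(n/d)^2$$
for fixed $r>0$ and all $d>2r$. No moment of $\xi$ beyond the second is needed.

If $\xi$ is also sub-Gaussian, every fixed $L^h$ norm of $\|\tilde S-\Sigma\|$ is $O(\sqrt{p/n})$ [23, Theorem 5.39 and Remark 5.40]. The identity $\tilde S^{-1}-\Sigma^{-1}=\tilde S^{-1}(\Sigma-\tilde S)\Sigma^{-1}$ and Hölder's inequality then give, for $d>2r$,
$$\big(\mathbb E\|\tilde S^{-1}-\Sigma^{-1}\|^r\big)^{1/r}\le C(n/d)^2\sqrt{p/n}.$$

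### 3.2. Mean running time of gradient descent

Consider gradient descent with step $1/\lambda_{\max}(\tilde S)$ for a consistent system $\tilde S\theta=b$. Fix $\varepsilon\in(0,1)$. Let $T_\varepsilon$ be the number of steps needed to reduce the objective gap by the factor $\varepsilon$, from the worst starting point in the range of $\tilde S$. The deterministic estimates of [15, Section 3.3] are
$$\tfrac12\big(\kappa(\tilde X)^2-1\big)\log(1/\varepsilon)\le T_\varepsilon\le\kappa(\tilde X)^2\log(1/\varepsilon)+1.$$
Suppose $p/n\to\gamma\in(0,\infty)\setminus\{1\}$. By Theorem 1, $\limsup\mathbb ET_\varepsilon<\infty$ exactly when $\xi$ is centered, is Hölder of some order, and has tails $O(t^{-4})$.

## 4. Sub-Gaussian designs: Sharpness and limitations

**The question of [15].** For a centered sub-Gaussian law, condition (b) reduces to Hölder continuity. A globally bounded density is therefore sufficient.

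A density bounded only near the origin is not. Take the variable $U$ of [15], with $\mathbb P(U\le t)=1/\log(e/t)$ on $(0,1)$, and let $\xi=\pm(1+U)$ with an independent fair sign. This law is bounded and symmetric, and its density vanishes on $(-1,1)$. It is not Hölder of any order. The first step in the proof of (a)⇒(b) shows that $\mathbb E\kappa^r=\infty$ for all $r>0$ and $n\ge p\ge3$.

**The exponent in Theorem 2.** Let $\xi=\sqrt8\sum_{k\ge1}\pm3^{-k}$, with independent fair signs. This is the standardized Cantor law, which is Hölder of order $\alpha=\log2/\log3$. It satisfies $\mathbb P(|\xi-\xi'|\le t)\ge ct^\alpha$ for $t\le1$. Comparing two columns gives, for $n\ge p\ge2$,
$$\mathbb P(s_{\min}\le t\sqrt n)\ge(ct^\alpha)^n.$$
So Theorem 2 is false for $a>\alpha$.

Let $r_*=\sup\{r:\mathbb E\kappa^r<\infty\}$ for this law. Since $|\xi|$ is bounded above and away from zero, Theorems 1 and 2 and the last display give
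$$\min(d,an)\le r_*\le\min(d,\alpha n)$$
for every $a<\alpha$ and all large $n$. If $p/n\to\gamma\in(1-\alpha,1]$, then eventually $r_*=n-p+1$, exactly as for Gaussian entries. If $\gamma<1-\alpha$, then $r_*\sim\alpha n$.

**Limitations.** The threshold $n_0$ is not explicit, because the constants in [10] are not. The endpoint $a=\alpha$ of Theorem 2 is not treated. When $p/n\to0$, condition (b) remains sufficient for bounded moments, but we do not claim that it is necessary.

## Appendix A. Proof of Proposition 1

Put $\beta=1-\alpha$. For an interval $I$ with center $t_0$ and length $L$, Lemma 2 gives
$$\int_I\Phi\le C\int\Phi(t)e^{-(t-t_0)^2/(2L^2)}\,dt\le CL\,\mathbb E\,e^{-L^2(\xi-\xi')^2/2}\le CL^\beta.\tag{13}$$

We use the case of three factors of [10, Theorem 1.5]. It is stated there for energies at a fixed scale, which the interval bounds below control up to a logarithmic factor.

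**Theorem (Orponen, de Saxcé and Shmerkin).** *Let $s_1,s_2,s_3\in(0,1)$ have sum greater than $1$. There is $\tau_0>0$ such that the following holds for large $R$. If probability measures $\nu_i$ on $[-1,1]$ satisfy $\nu_i(I)\le R^{\tau_0}|I|^{s_i}$ for all intervals with $|I|\ge1/R$, then*
$$\Big|\iiint e^{iRxyz}\,d\nu_1(x)\,d\nu_2(y)\,d\nu_3(z)\Big|\le R^{-\tau_0}.$$

### A.1. Most dilations reduce Fourier mass

**Lemma 7.** *Let $s_1,s_2\in(0,1)$ with $s_1+s_2>\beta$. There is $\tau>0$ such that the following holds for large $R$. Let $\nu_1,\nu_2$ be measures on $[0,1]$ of mass at most $1$, with $\nu_i(I)\le R^\tau|I|^{s_i}$ for intervals with $|I|\ge1/R$. Then, for all real $t_0,x_0$,*
$$\iint\Phi\big(R(t_0+t)(x_0+x)\big)\,d\nu_1(t)\,d\nu_2(x)\le R^{-\tau}.$$

*Proof.* Take $\tau_0$ for the triple $(s_1,s_2,\alpha)$. Put $\tau=\tau_0/8$ and $L=R^{\tau_0/4}$. Since $\Phi\ge0$, we may add multiples of Lebesgue measure to make $\nu_1,\nu_2$ probability measures. This at most doubles the interval bounds.

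Write $\Phi(v)=\mathbb Ee^{iv\Delta}$ with $\Delta=\xi-\xi'$. The event $|\Delta|>L$ contributes at most $2L^{-2}$. Let $\nu_3$ be the law of $\Delta/L$ conditioned on $|\Delta|\le L$. For fixed $z$, two applications of Cauchy–Schwarz give
$$\Big|\iint e^{iRLz(t_0+t)(x_0+x)}\,d\nu_1\,d\nu_2\Big|^4\le\iint e^{iRLztx}\,d\tilde\nu_1(t)\,d\tilde\nu_2(x),$$
where $\tilde\nu_i$ is the law of the difference of two independent samples from $\nu_i$.

For $|I|\ge1/(RL)$ we have $\tilde\nu_i(I)\le2R^\tau L|I|^{s_i}$ and $\nu_3(I)\le CL|I|^\alpha$. So the quoted theorem applies at frequency $RL$. By Jensen's inequality in $z$, the integral in the lemma is at most $2L^{-2}+(RL)^{-\tau_0/4}\le R^{-\tau}$. ∎

The next lemma produces the exponent $1/\beta$. Its proof encodes measures by Lipschitz functions of the scale, a method used for instance by Keleti and Shmerkin [7].

**Lemma 8.** *For each $\eta\in(0,1)$ there is $\epsilon>0$ such that the following holds for all large $T=2^m$. Let $0\le w\le\Phi$ be measurable on $[0,T)$, with $\lambda=\int_0^Tw>0$. Then the set*
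$$V(w)=\Big\{x\in[0,1):\int_0^Tw(t)\Phi(tx)\,dt\ge T^{-\epsilon}\lambda\Big\}$$
*has Lebesgue measure at most $T^\eta\lambda^{-1/\beta}$.*

*Proof.* Put $G=\lceil4/\eta\rceil$ and $c_0=\beta\eta/(4G)$. Choose $\tau$ so that Lemma 7 holds for all the pairs
$$s_1=\beta(1-l/G),\qquad s_2=l/G,\qquad1\le l\le G-1.\tag{14}$$
These satisfy $s_1+s_2=\beta+\alpha l/G>\beta$. Set $\zeta=\min(\beta\eta/10,\,c_0\tau/5)$ and $\epsilon=\zeta/2$.

Suppose that $V=V(w)$ has $|V|>T^\eta\lambda^{-1/\beta}$. Let $\mu_1$ have density $Tw(Tt)/\lambda$ on $[0,1)$, and let $\mu_2$ be uniform on $V$. Then
$$\iint\Phi(Ttx)\,d\mu_1(t)\,d\mu_2(x)\ge T^{-\epsilon}.\tag{15}$$
We derive a contradiction in three steps.

*Step 1: profiles.* For $s\in[0,1]$, let $I_s(x)$ be the dyadic interval of length $2^{-\lfloor sm\rfloor}$ containing $x$. For a probability measure $\mu$ on $[0,1)$, the *profile* of $x$ is $F_x(s)=-\log_T\mu(I_s(x))$. Call $x$ *regular* if
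$$F_x(s')-F_x(s)\le s'-s+\zeta\qquad\text{for all }s\le s'.$$
An irregular point lies in nested dyadic intervals, of generations $i\le i'$, whose mass ratio is below $2T^{-\zeta}2^{i-i'}$. Summing over pairs of generations, irregular points have mass at most $2(m+1)^2T^{-\zeta}$.

Let $\mathcal L$ be the compact class of nondecreasing $1$-Lipschitz functions on $[0,1]$ that vanish at $0$. A regular profile is uniformly within $\zeta$ of the function $s\mapsto\inf_{s'\le s}\{F_x(s')+s-s'\}$, which lies in $\mathcal L$.

Fix a finite $\zeta$-net of $\mathcal L$. For $g,f$ in the net, let $E_1$ be the set of points whose $\mu_1$-profile is uniformly within $2\zeta$ of $g$. Define $E_2$ in the same way from $\mu_2$ and $f$. It suffices to prove
$$\iint_{E_1\times E_2}\Phi(Ttx)\,d\mu_1\,d\mu_2\le T^{-c_0\tau}.\tag{16}$$
Indeed, the left side of (15) is then at most $4(m+1)^2T^{-\zeta}+CT^{-c_0\tau}<T^{-\epsilon}$.

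*Step 2: choice of scales.* We may assume that $E_1$ and $E_2$ are nonempty. From (13) and the bound $\mu_2(I)\le|I|/|V|$, for large $T$,
$$g(1-s)\ge\log_T\lambda-\beta s-3\zeta,\qquad f(1)\ge1+\log_T|V|-2\zeta.$$
Put $h(s)=-g(1-s)$. The assumed lower bound on $|V|$ then gives
$$h(1)-h(s)\ge\beta\big(1-s-f(1)+\eta/2\big),\qquad0\le s\le1.\tag{17}$$

For $0\le l\le G$, let $a_l$ minimize $f(s)-ls/G$ on $[0,1]$. Since $f\in\mathcal L$, we can take $a_0=0$ and $a_G=1$. Comparing the minimality conditions for $l$ and $l+1$ shows that $\Delta_l=a_{l+1}-a_l\ge0$ and $f(a_{l+1})-f(a_l)\le(l+1)\Delta_l/G$. Hence
$$f(1)\le\frac1G+\sum_{l=1}^{G-1}\frac lG\Delta_l.$$
Insert this into (17) with $s=a_1$:
$$\sum_{l=1}^{G-1}\big[h(a_{l+1})-h(a_l)-\beta(1-l/G)\Delta_l\big]\ge\beta\eta/4.$$

Choose $l$ whose term is at least $c_0$, and take $s_1,s_2$ from (14). Let $b$ maximize $h(s)-s_1s$ on $[a_l,1]$. Then $h(b)-h(a_l)\ge c_0$, so $b-a_l\ge c_0$ because $h$ is $1$-Lipschitz. By the choices of $a_l$ and $b$,
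$$h(b)-h(s)\ge s_1(b-s),\qquad f(s)-f(a_l)\ge s_2(s-a_l),\qquad a_l\le s\le b.\tag{18}$$

*Step 3: rescaling.* Let $I=I_{1-b}(t)$ and $J=I_{a_l}(x)$, with $t\in E_1$ and $x\in E_2$. Put $R=T|I||J|$, so that $T^{c_0}\le T^{b-a_l}\le R\le4T^{b-a_l}$.

Restrict $\mu_1/\mu_1(I)$ to $E_1\cap I$ and map $I$ affinely onto $[0,1)$. Call the resulting measure $\nu_1$. Define $\nu_2$ in the same way from $\mu_2$, $E_2$ and $J$.

Let $s\in[a_l,b]$. By (18), for $t'\in E_1\cap I$ and $x'\in E_2\cap J$,
$$\frac{\mu_1(I_{1-s}(t'))}{\mu_1(I)}\le T^{4\zeta-s_1(b-s)},\qquad\frac{\mu_2(I_s(x'))}{\mu_2(J)}\le T^{4\zeta-s_2(s-a_l)}.$$
Thus $\nu_i(I')\le CT^{4\zeta}|I'|^{s_i}\le R^\tau|I'|^{s_i}$ for every interval with $|I'|\ge1/R$. By Lemma 7, the integral over $(E_1\cap I)\times(E_2\cap J)$ is at most $T^{-c_0\tau}\mu_1(I)\mu_2(J)$. Summing over $I$ and $J$ proves (16). ∎

### A.2. An estimate in one fixed dimension

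For $\theta\in\mathbb R^k$, put $\Psi(\theta)=\int_{\mathbb R}\prod_j\Phi(t\theta_j)\,dt$. We estimate the measure of the set of coefficient vectors where $\Psi$ is large. Treating coefficients as random follows the viewpoint of [22]. The greedy selection resembles arguments in inverse Littlewood–Offord theory [19].

**Lemma 9.** *For $0<q<1/\beta$ there is $k$ such that $\int_{S^{k-1}}\Psi^{qk}\,d\sigma<\infty$. Both $k$ and the bound depend only on $q,\alpha,K$.*

*Proof.* By symmetry and radial projection from the boundary of the cube, it suffices to show that $\Psi(1,x)^{qk}$ is integrable over $x\in[0,1)^{k-1}$.

Put $B=1/(\alpha\beta)$. Choose $\eta\in(0,1)$ with $1/\beta-B\eta>q$, and take $\epsilon$ from Lemma 8. For large $\lambda$, choose a power of two $T\in[\lambda^B,2\lambda^B)$. For $I\subset\{1,\dots,k-1\}$, define
$$w_I(t)=\Phi(t)\prod_{j\in I}\Phi(tx_j),\qquad\lambda_I=\int_0^Tw_I.$$
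Write $w$ for the full product. If $\Psi(1,x)\ge2(\lambda+1)$, then either $\int_T^\infty w\ge1$ or $\int_0^Tw\ge\lambda$.

By (13), $\int_0^1\Phi(tx)\,dx\le Ct^{-\alpha}$. So for large $k$, the first alternative holds on a set of measure at most
$$C_kT^{1-\alpha(k-1)}\le C_k\lambda^{B-(k-1)/\beta}.$$

In the second alternative, start from $I=\emptyset$ and add an index $j$ whenever $\lambda_{I\cup\{j\}}<T^{-\epsilon}\lambda_I$. Every $\lambda_I$ lies in $[\lambda,T]$, so the procedure stops after at most $1/\epsilon$ steps. At that point $x_j\in V(w_I)$ for all $j\notin I$.

The set $V(w_I)$ depends only on $(x_i)_{i\in I}$. By Lemma 8 its measure is at most $T^\eta\lambda^{-1/\beta}\le1$. Fubini's theorem and a union bound over $I$ show that the second alternative has measure at most
$$2^k\big(T^\eta\lambda^{-1/\beta}\big)^{k-1-1/\epsilon}\le C_k\lambda^{-(1/\beta-B\eta)(k-1-1/\epsilon)}.$$
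For large $k$, both decay exponents exceed $qk$. ∎

### A.3. Passage to all large dimensions

*Proof of Proposition 1.* Choose $q'\in(q,1/\beta)$, and take $k$ from Lemma 9 for $q'$. Choose $\eta\in(0,1)$ with $(1+\eta)^3q\le q'$. Form $\ell=\lfloor p/k\rfloor$ disjoint blocks $B$ of $k$ coordinates. For almost every unit vector $u$ we can write $u_B=r_B\theta_B$ with $r_B>0$ and $|\theta_B|=1$. Put
$$z_B=\min(1,\sqrt\ell\,r_B),\qquad y_B=\max(1,\Psi(\theta_B))\,z_B^{-\beta},\qquad\Lambda=\Big(\prod_By_B\Big)^{(1+\eta)/\ell}.$$
We claim that for large $p$,
$$M(u)\le C\Lambda^{1+\eta}.\tag{19}$$

All $y_B$ are at least $1$, so at least $\eta\ell/2$ blocks have $y_B\le\Lambda$. Discard those with $\ell r_B^2>4/\eta$; there are at most $\eta\ell/4$ of them. The remaining blocks satisfy $\Lambda^{-1/\beta}\le z_B\le1$.

Divide this range into $\lceil1/(\beta\eta)\rceil$ intervals with endpoint ratio at most $\Lambda^\eta$. By pigeonholing, there are $\rho\le1$ and a family $\mathcal T$ of remaining blocks such that
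$$\rho\Lambda^{-\eta}\le z_B\le\rho\qquad\text{for all }B\in\mathcal T.$$
We can take the size of $\mathcal T$ to be a multiple of $4$ between $c\ell$ and $\eta\ell/8$. Since $\ell r_B^2\le4z_B^2/\eta$, we have $\sum_{B\in\mathcal T}r_B^2\le\rho^2/2$.

For $B\in\mathcal T$, the characteristic function of $\sum_{j\in B}u_j\xi_j$ has squared $L^2$ norm
$$\Psi(\theta_B)/r_B\le\sqrt\ell\,\Lambda z_B^{-\alpha}\le\sqrt\ell\,\Lambda^{1+\eta}\rho^{-\alpha}.$$
By Cauchy–Schwarz and Fourier inversion, the sum over any two of these blocks has density at most $\sqrt\ell\,\Lambda^{1+\eta}\rho^{-\alpha}$.

Split $\mathcal T$ into two equal halves, with sums $Y_1$ and $Y_2$, and pair the blocks within each half. Then (2) gives $M(Y_i)\le C\Lambda^{1+\eta}\rho^{-\alpha}$.

Let $Y_0$ be the rest of $\sum_ju_j\xi_j$. Its coefficient vector has norm at least $1/\sqrt2$, so $Q(Y_0,\rho)\le C\rho^\alpha$ by Lemma 2(i). By Lemma 2(iii) and (ii), the density of $Y_0+Y_1+Y_2$ at any point $x$ is at most
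$$C\Lambda^{1+\eta}\rho^{-\alpha}\,\mathbb E\min\big(1,\rho^2/(x-Y_0)^2\big)\le C\Lambda^{1+\eta}.$$
This proves (19).

For large $p$ we have $p\le(1+\eta)k\ell$. So (19) gives $M(u)^{qp}\le C^p\prod_By_B^{q'k}$. Realize $u$ as $g/|g|$, with $g$ standard Gaussian. The event $|g|^2\le2p$ is independent of $u$ and has probability at least $1/2$. On it,
$$y_B\le C\max\big(1,\Psi(g_B/|g_B|)\big)\max\big(1,|g_B|^{-\beta}\big).$$
The right sides are i.i.d. across blocks. Their $q'k$th moment is finite, by Lemma 9, the independence of $|g_B|$ and $g_B/|g_B|$, and the inequality $\beta q'k<k$. Taking expectations gives $\int M(u)^{qp}\,d\sigma\le C^p$. ∎
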